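# The Limits of Shaping: A Lévy–Khintchine Theorem for Infinite Depth-and-Width Networks at Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the depth and width of a Gaussian feedforward network grow proportionally, its covariance matrix can converge to a diffusion, the Neural Covariance SDE. Li, Nica and Roy proved this for two families of activations shaped towards the identity. We ask what any other activations could achieve, allowing an arbitrary measurable function at each width $n$. We prove that shaping is necessary: if a limit exists, the activation is, up to sign and truncation, within $O(n^{-1/2})$ of the identity, and its limiting nonlinearity is even. We then identify the jumps and the correlation dynamics of every limit. The squared norm has volatility at most $\sqrt2$, and every smaller positive value is attained. The limits with volatility $\sqrt2$ are exactly an explicit family of jump-diffusions. Finally, for tanh networks on normalized inputs, the critical shaping exponent is $1/4$ rather than $1/2$.

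## 1 Introduction

At fixed depth, a wide random network is close to a Gaussian process, and almost any activation function gives such a limit [1, 2]. The situation changes when the depth $d$ is proportional to the width $n$. The layer norms stay random [3], and a fixed nonlinearity typically drives correlations to a fixed point within a vanishing fraction of the layers.

Martens et al. [4] and Zhang, Botev and Martens [5] countered this degeneracy by shaping the activation towards the identity. Li, Nica and Roy [6] found the resulting proportional limit for two shapings: leaky ReLUs with slopes $1+c_\pm/\sqrt n$, and smooth functions $s\varphi(x/s)$ with $s=a\sqrt n$. Both give an SDE for the covariance matrix, with different drifts and a common diffusion coefficient. These SDEs have since been carried to residual and attention architectures [7, 8] and used for Bayesian inference [9].

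In this literature, the case that shaping is necessary is made by varying an exponent within a given family [6, 7, 9]. This leaves the main structural questions open. Could an activation far from the identity have a limit? Which drifts can occur? Must the limit be continuous, and is its diffusion coefficient forced?

We answer these questions without assuming any continuity, growth or moment condition on the activations. The result resembles the Lévy–Khintchine description of limits of triangular arrays [10], from which we borrow the separation of small and large terms. Lévy measures have appeared before for networks of fixed depth, where they come from dependent weights [11]. Here the weights are iid Gaussian and the jumps come from the activation. We also use Hermite expansions of activations [12], the forward–backward martingale idea of Lyons and Zheng [13], and the slowing of a diffusion by a periodic potential [14, 15].

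### 1.1 Contributions

1. We prove that any activations with a limit are shaped at rate $n^{-1/2}$, with an even limiting nonlinearity. See Theorem 2.2.
2. We construct a family of covariance jump-diffusions containing both SDEs of [6], and realize every member with smooth activations. See Theorem 3.2.
3. We prove that every limit has the jumps and correlation dynamics of a member of this family. Its volatility is at most $\sqrt2$, and equality forces it into the family. See Theorem 3.3.
4. We construct limits of every volatility in $(0,\sqrt2)$, so the diffusion coefficient of [6] is maximal but not universal. See Proposition 3.4.
5. For tanh and sigmoid we find a new correlation SDE at $s=an^{1/4}$. This corrects a case of [6, Proposition 3.10]. See Theorem 3.5.

## 2 Limits for Arbitrary Activations

| Notation | Description |
|---|---|
| $\gamma_q$, $\Vert f\Vert_{(q)}$ | Density of $\mathcal N(0,q)$, and norm of $L^2(\gamma_q)$ |
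| $\mathcal P_m$ | Positive definite $m\times m$ matrices |
| $O_r$ | $\{v: r^{-1}I\prec v\prec rI\}$ |
| $\rho(v)$ | Correlation matrix of $v$ |
| $\Sigma(v)$ | $[v^{\alpha\gamma}v^{\beta\delta}+v^{\alpha\delta}v^{\beta\gamma}]$, the covariance of $zz^\top$ for $z\sim\mathcal N(0,v)$ |
| $C_b^3$ | Functions of a symmetric matrix with bounded continuous derivatives of orders $0$ to $3$ |
| $M\cdot\nabla f$ | Derivative of $f$ in the direction $M$ |

*Table 1: Notation. Matrices carry the Frobenius norm.*

Let $\varphi_n:\mathbb R\to\mathbb R$ be measurable, with any normalizing constant absorbed into it. For inputs $x^1,\dots,x^m$ and iid $\mathcal N(0,1)$ weights, set
$$z_1^\alpha=\frac{W_0x^\alpha}{\sqrt{n_{\rm in}}},\qquad z^\alpha_{\ell+1}=\frac{W_\ell\varphi_n(z_\ell^\alpha)}{\sqrt n},\qquad V_\ell^{\alpha\beta}=\frac1n\langle\varphi_n(z^\alpha_\ell),\varphi_n(z^\beta_\ell)\rangle ,$$
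and $V_0^{\alpha\beta}=\langle x^\alpha,x^\beta\rangle/n_{\rm in}$. Given $V_d$, the outputs are Gaussian with covariance $V_d$. The matrices $V_\ell$ form a Markov chain, which moves from $v$ to
$$V'=\frac1n\sum_{i=1}^n\varphi_n(z_i)\varphi_n(z_i)^\top,\qquad z_i\ \text{iid }\mathcal N(0,v).\tag{2.1}$$
We write $\widehat V=\frac1n\sum_i z_iz_i^\top$ for the corresponding step of a linear network.

### 2.1 Shaping Is Necessary

As in [6], convergence is local, to allow for explosions. Processes *converge locally* if, for all but countably many $r$, they converge in distribution in the Skorohod topology when stopped on leaving $O_r$.

**Definition 2.1.** For each $m\ge1$, let
$$\mathcal Af(v)=\tfrac12A(v):\nabla^2f+b(v)\cdot\nabla f+\int\Big[f(v+w)-f(v)-\frac{w\cdot\nabla f}{1+|w|^2}\Big]J(v,dw)\tag{2.2}$$
be a jump-diffusion generator on $\mathcal P_m$, with $A$ continuous and $\mathcal Af$ continuous for all $f\in C_b^3$. We say $(\varphi_n)$ **has limit** $\mathcal A$ if, for every $m$ and every $v_n\to v\in\mathcal P_m$, the process $V_{\lfloor tn\rfloor}$ started at $v_n$ converges locally to a solution of the martingale problem for $\mathcal A$. For $m=1$ we write $A(q)=\sigma(q)^2q^2$ and call $\sigma\ge0$ the **volatility**.

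Both SDEs of [6] have $J=0$ and $A=\Sigma$, hence $\sigma\equiv\sqrt2$. We measure the nonlinearity of a general activation by
$$h_n(x):=\sqrt n\,(\varphi_n(x)-x)\quad\text{clipped to }[-n,n].$$
Clipping is needed because a change of $\varphi_n$ on a set of measure $o(n^{-2})$ is invisible to $O(n^2)$ neurons. The chain is also unchanged by $\varphi_n\mapsto-\varphi_n$.

**Theorem 2.2 (Necessity of Shaping).** *Let $v_q=q\begin{pmatrix}1&-1/2\\-1/2&1\end{pmatrix}$. Suppose that for all $q,\epsilon>0$,*
$$\lim_{t\downarrow0}\limsup_{n\to\infty}\mathbb P_{v_q}\Big(\max_{\ell\le tn}|V_\ell-v_q|>\epsilon\Big)=0.\tag{2.3}$$
*Then, after changing the signs of some $\varphi_n$, the sequence $h_n$ is bounded in $L^2(\gamma_q)$ for every $q$, and all its weak limit points are even.*

Condition (2.3) says only that the covariance does not move instantly. It holds whenever a limit exists.

### 2.2 A One-Layer Expansion

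A bounded sequence $h_n$ can lose mass through oscillation or concentration. To record this, let $\mathsf m_n$ be the image of the measure $h_n(x)^2dx$ under
$$x\mapsto(x,y_n(x)),\qquad y_n(x):=(\varphi_n(x)-x)^2/n.$$
Note that $h_n^2=n^2(y_n\wedge1)$.

**Definition 2.3.** A **triple** $(h,\eta,\Lambda)$ consists of a function $h$, a measure $\eta$ on $\mathbb R$, and a measure $\Lambda$ on $\mathbb R\times(0,\infty)$ such that
$$\mathsf m:=(h^2dx+\eta)\otimes\delta_0+(y\wedge1)\Lambda$$
integrates $\gamma_q(x)$ for every $q$. We say $(\varphi_n)$ **has this triple** if, for every $q$, $h_n\to h$ weakly in $L^2(\gamma_q)$ and $\gamma_q\mathsf m_n\to\gamma_q\mathsf m$ weakly as finite measures.

Put $\eta_q=\int\gamma_q\,d\eta$ and $\Lambda_q(dy)=\int_x\gamma_q(x)\Lambda(dx,dy)$. The linear part of the activation is described by
$$\theta_n(q)=\frac1q\int xh_n\gamma_q\,dx,\qquad a_n(q)=1+\frac{\theta_n(q)}{\sqrt n},\qquad D_n=\operatorname{diag}(a_n(v^{\alpha\alpha})).$$
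Define $\theta$ from $h$ in the same way; it vanishes when $h$ is even. For $z\sim\mathcal N(0,v)$, let
$$H^{\alpha\beta}(v)=\mathbb E[h(z^\alpha)h(z^\beta)]-\theta(v^{\alpha\alpha})\theta(v^{\beta\beta})v^{\alpha\beta},$$
$$\mathcal Gf(v)=\tfrac12\Sigma(v):\nabla^2f+\big[H(v)+\operatorname{diag}(\eta_{v^{\alpha\alpha}})\big]\cdot\nabla f+\sum_\alpha\int\big[f(v+ye_\alpha e_\alpha^\top)-f(v)\big]\Lambda_{v^{\alpha\alpha}}(dy).$$

**Proposition 2.4 (One-Layer Expansion).** *If $(\varphi_n)$ has a triple and $f\in C_b^3$, then $\mathcal Gf$ is continuous and, locally uniformly in $v\in\mathcal P_m$,*
$$\mathbb Ef(V')=f(D_nvD_n)+\frac{\mathcal Gf(v)}n+o(n^{-1}),\tag{2.4}$$
$$\mathbb E\big[|V'-D_nvD_n-(\widehat V-v)|\wedge1\big]=O(n^{-1}).\tag{2.5}$$

The factor $D_n$ can move the norms by much more than $1/n$ per layer, but it leaves correlations unchanged. This is why norms and correlations behave differently below.

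## 3 Neural Covariance Jump-Diffusions: Classifying the Limits

### 3.1 Realization and Classification

**Definition 3.1.** Let $(h,\eta,\Lambda)$ be a triple with $h$ even, and let $\kappa:(0,\infty)\to\mathbb R$ be continuous. The associated **neural covariance jump-diffusion** has generator
$$\mathcal Lf(v)=\mathcal Gf(v)+\big[(\kappa(v^{\alpha\alpha})+\kappa(v^{\beta\beta}))v^{\alpha\beta}\big]_{\alpha,\beta}\cdot\nabla f(v).$$

Between jumps it solves $dV_t=b(V_t)dt+\Sigma(V_t)^{1/2}dB_t$, where
$$b^{\alpha\beta}(v)=\mathbb E[h(z^\alpha)h(z^\beta)]+\mathbf 1_{\alpha=\beta}\,\eta_{v^{\alpha\alpha}}+(\kappa(v^{\alpha\alpha})+\kappa(v^{\beta\beta}))v^{\alpha\beta}.\tag{3.1}$$
Each diagonal entry jumps up by $y$ at rate $\Lambda_{V^{\alpha\alpha}}(dy)$. Off-diagonal entries never jump.

**Theorem 3.2 (Realization).** *Every $\mathcal L$ in Definition 3.1 is the limit of smooth activations, each equal to the identity outside a compact set. If $\Lambda=0$, one can also arrange that $\varphi_n(x)-x$ and all its derivatives tend to zero uniformly.*

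**Theorem 3.3 (Classification).** *Suppose measurable activations $(\varphi_n)$ have limit $\mathcal A$. There is a triple $(h,\eta,\Lambda)$ with $h$ even such that the following hold for every $m$.*

1. *We have $\mathcal Af(v)=\mathcal Gf(v)$ whenever $f\in C_b^3$ agrees near $v$ with a function of the correlation matrix. In particular, $\mathcal A$ and $\mathcal G$ have the same jumps.*
2. *The volatility satisfies $\sigma(q)\le\sqrt2$ for every $q$.*
3. *If $\sigma\equiv\sqrt2$, then $\mathcal A=\mathcal L$ for some continuous $\kappa$ independent of $m$.*

Thus a family of SDEs $dV=b\,dt+\Sigma^{1/2}dB$ with continuous drifts is a network limit **if and only if** $b$ has the form (3.1). The hypothesis of part 3 cannot be dropped.

**Proposition 3.4 (Lower Volatility).** *For every $\sigma\in(0,\sqrt2)$, some smooth activations have a continuous limit in which $dV^{\alpha\alpha}_t=\sigma V^{\alpha\alpha}_t\,dB^\alpha_t$ and the correlations evolve as in a linear network.*

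All three results are proved in Appendix D.

### 3.2 A Second Critical Exponent

Odd activations have odd $h_n$, so Theorem 2.2 forces $h=0$ however they are shaped. An odd nonlinearity can survive only if we give up convergence from some input norms. This happens for the most familiar odd activations.

Let $\varphi\in C^4$ have polynomially bounded fourth derivative, with $\varphi(0)=\varphi''(0)=0$, $\varphi'(0)=1$ and $\varphi'''(0)<0$. This covers tanh and the centred sigmoid. Shape it as in [6]:
$$\varphi_n(x)=\sqrt c\,s\,\varphi(x/s),\qquad s=an^p,$$
where $c$ is chosen so that $\Vert\varphi_n\Vert_{(1)}=1$.

**Theorem 3.5 (Critical Exponent $1/4$).** *Take two inputs with $V_0^{11}=V_0^{22}=1$ and $|\rho_0|<1$, and let $0<p<\frac12$. Then $V^{\alpha\alpha}_{\lfloor tn\rfloor}\to1$ in probability, uniformly on bounded time intervals.*

1. *If $p\ge\frac14$, then $\rho_{\lfloor tn\rfloor}$ converges in distribution in the Skorohod topology to the solution of*
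$$d\rho_t=-\big(\lambda+\tfrac12\big)\rho_t(1-\rho_t^2)\,dt+(1-\rho_t^2)\,dB_t,\tag{3.2}$$
*where $\lambda=\varphi'''(0)^2/(6a^4)$ for $p=\frac14$, and $\lambda=0$ for $p>\frac14$.*
2. *If $p<\frac14$ and $\rho_0=-\frac12$, then $\rho_{\lfloor tn\rfloor}$ has no limit in that topology.*

The proof is in Appendix E. Proposition 3.10(i) of [6] asserts that these networks have a covariance that is constant for $t>0$ whenever $p<\frac12$. Its proof passes to the equilibrium of an ODE on a faster time scale. When $\varphi''(0)=0$, that ODE has a line of equilibria, along which the network keeps moving. The SDE theorems of [6] are unaffected.

Equation (3.2) has a stationary density proportional to $(1-\rho^2)^{\lambda-3/2}$ exactly when $\lambda>\frac12$. For tanh, this threshold corresponds to the weight variance $c\approx1+\sqrt{3/n}$. It agrees with the zero-bias finite-width edge of chaos obtained perturbatively by Caesar [16].

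## 4 Consequences, Examples, and Open Problems

**The Known Limits.** Both SDEs of [6] have $\eta=\Lambda=0$. Shaped ReLUs give
$$h(x)=\tfrac12(c_+-c_-)|x|,\qquad \kappa=-\tfrac18(c_+-c_-)^2.$$
Smooth activations with $s=a\sqrt n$ give
$$h(x)=\frac{\varphi''(0)}{2a}x^2,\qquad\kappa(q)=\frac{\varphi'''(0)}{2a^2}(q-1)-\frac{3\varphi''(0)^2}{8a^2}.$$
The two new terms also arise from simple activations.

**Example 4.1 (Rounding).** Let $\varphi_n$ round to the nearest multiple of $n^{-1/2}$. Then $h_n$ is a fast sawtooth, so $h=\Lambda=\kappa=0$ and $\eta=dx/12$. The limit is $dV=\frac1{12}I\,dt+\Sigma^{1/2}dB$.

**Example 4.2 (A Pole).** Let $\varphi_n(x)=x+n^{-3/2}/x$ for $x\ne0$. The set $\{y_n>y\}$ has length $2n^{-2}y^{-1/2}$, so $h=\eta=\kappa=0$ and $\Lambda=\delta_0\otimes y^{-3/2}dy$. The limit has $\frac12$-stable jumps, each caused by a single neuron.

**Closed Correlation Equations.** For shaped ReLUs the correlation solves an SDE of its own [6, Theorem 3.3]. This property essentially characterizes them.

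**Corollary 4.3.** *In a continuous limit, the drift of the correlation is independent of the norms if and only if $h$ is a multiple of $|x|$ and $\eta_q$ is a multiple of $q$.*

*Proof.* Let $c_k(q)$ be the orthonormal Hermite coefficients of $h(\sqrt q\,\cdot)/\sqrt q$. By Theorem 3.3, the drift at squared norms $q_1,q_2$ is
$$-\tfrac12\rho(1-\rho^2)+\sum_{k\text{ even}}c_k(q_1)c_k(q_2)\rho^k-\frac\rho2\sum_{\alpha=1}^2\Big(\sum_kc_k(q_\alpha)^2+\frac{\eta_{q_\alpha}}{q_\alpha}\Big).$$
Its even part is independent of $q_1,q_2$ exactly when each $c_k$ is constant. This means that $h$ is homogeneous of degree one, hence a multiple of $|x|$. The odd part then gives the condition on $\eta$. ∎

**Explosions.** Since $\kappa$ is free, every even nonlinearity $h$ can be combined with any continuous drift for the norm. The link between nonlinearity and explosion in [6] therefore belongs to the family $s\varphi(x/s)$, and does not constrain shaping in general.

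**What Remains Open.** When $\sigma\not\equiv\sqrt2$, we determine the jumps and the correlation dynamics, but we do not classify the remaining coefficients. In Proposition 3.4 they depend on a cell problem on a torus. We have also not treated biases or activations that vary with the layer.

## A Background on Martingale Problems

Write $\mathcal A_nf(v)=n(\mathbb Ef(V')-f(v))$. For a given càdlàg limit process, stopping on exit from $O_r$, or from a ball of radius $r$, is almost surely continuous for all but countably many $r$ [18, §VI.2]. We always avoid the exceptional radii and the fixed times of discontinuity.

**Theorem A.1 ([17]; see [18, Theorem III.2.34]).** *The martingale problem for an operator (2.2) on Euclidean space is well posed if $A$ is bounded, continuous and positive definite, $b$ is bounded and measurable, and $v\mapsto\int_G\frac{|w|^2}{1+|w|^2}J(v,dw)$ is bounded and continuous for each Borel set $G$.*

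Each $\mathcal L$ agrees on $O_r$ with such an operator. By localization [19, §4.6], its martingale problem stopped on leaving $O_r$ has a unique solution.

**Lemma A.2.** *If $\mathcal A_nf\to\mathcal Lf$ locally uniformly for every $m$ and $f\in C_b^3$, then $(\varphi_n)$ has limit $\mathcal L$.*

*Proof.* Take $\chi\in C_c^\infty(\mathcal P_m)$ with $0\le\chi\le1$ and $\chi=1$ on $O_{r+1}$. Let the chain move with probability $\chi(v)$ and otherwise stay in place. Its generator converges uniformly to $\chi\mathcal L$ on each $f\in C_b^3$. Testing on functions that vanish on a large ball and equal one outside a larger ball gives compact containment. Tightness follows from [19, Theorems 3.9.1 and 3.9.4], and every limit point solves the martingale problem for $\chi\mathcal L$. Local uniqueness finishes the proof. ∎

**Lemma A.3.** *Suppose $(\varphi_n)$ has limit $\mathcal A$, and let $f\in C_b^3$.*

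1. *If $\mathcal A_nf\to G$ uniformly near $v$ along a subsequence, with $G$ continuous, then $\mathcal Af(v)=G(v)$.*
2. *If $f$ depends only on $v^{\alpha\alpha}$, then $\mathcal Af(v)$ is given by the one-input generator.*

*Proof.* Let $\tau$ be the exit time from a small ball around $v$. Passing to the limit in Dynkin's formula gives
$$\mathbb E\int_0^{t\wedge\tau}G(V_s)\,ds=\mathbb Ef(V_{t\wedge\tau})-f(v)=\mathbb E\int_0^{t\wedge\tau}\mathcal Af(V_s)\,ds.$$
Divide by $t$ and let $t\downarrow0$ to obtain part 1.

For part 2, take $\chi\in C_c^\infty(O_r)$ with $0\le\chi\le1$ and $\chi=1$ near $v$. The probability that the chain leaves $O_r$ within $tn$ steps has upper limit at most
$$\mathbb E[1-\chi(V_{t\wedge\tau_r})]=t\int(1-\chi(v+w))J(v,dw)+o(t),$$
where $\tau_r$ is the exit time of the limit. The integral can be made arbitrarily small by enlarging $r$ and $\chi$. Hence
$$\mathcal Af(v)=\lim_{t\downarrow0}t^{-1}\limsup_n\big(\mathbb E_vf(V_{\lfloor tn\rfloor})-f(v)\big).$$
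The entry $V^{\alpha\alpha}_\ell$ is itself the one-input chain, so the right side does not depend on the other inputs. ∎

## B Proofs for the Necessity of Shaping

We repeatedly use that
$$(1+|x|)^j\gamma_q(x)\le C_j\gamma_Q(x)\quad\text{uniformly for }q\text{ in a compact subset of }(0,Q).\tag{B.1}$$
Let $\bar\varphi_n$ be $\varphi_n$ clipped to $[-\sqrt{3n},\sqrt{3n}]$. If any neuron is clipped, the next covariance has a diagonal entry of at least $3$, with or without clipping. So clipping does not change the exit time from a set on which the diagonal entries are below $3$.

The key estimate says that any nonlinearity pushes a negative correlation upwards.

**Lemma B.1 (Nonlinearity Limits Depth).** *Suppose $\Vert\bar\varphi_n-x\Vert_{(2)}\to0$. Start the two-input chain at $v_1$, and let $\tau$ be its exit time from the ball $B$ of radius $\epsilon$ around $v_1$. For a sufficiently small fixed $\epsilon$ and all large $n$,*
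$$\Delta_n:=\min_a\Vert\bar\varphi_n-ax\Vert^2_{(1/2)}\le C\Big(\frac1n+\frac1{\mathbb E\tau}\Big).$$

*Proof.* We use the clipped chain. Until the last step, constants are independent of $\epsilon$. Fix $v\in B$, with diagonal $q_1,q_2$, correlation $\rho$ and correlation matrix $R$. Write
$$z^\alpha=\sqrt{q_\alpha}\,g^\alpha,\qquad\bar\varphi_n(z^\alpha)=a_\alpha\sqrt{q_\alpha}\,(g^\alpha+u^\alpha),\qquad\mathbb E[g^\alpha u^\alpha]=0.$$
Then $a_\alpha\to1$ and $\Gamma:=\mathbb E|u|^2\to0$, uniformly on $B$. By (B.1), $\Gamma\ge c\Delta_n$ and $\mathbb E|g|^2|u|^2\le C$.

The next correlation $\rho'$ is that of $R+S+N$, where
$$S=\frac1n\sum_i(g_ig_i^\top-R+g_iu_i^\top+u_ig_i^\top),\qquad N=\frac1n\sum_iu_iu_i^\top.$$
Gaussian conditioning gives $\mathbb E[g^\beta u^\alpha]=0$ for all $\alpha,\beta$. Together with $|u|^2\le C(n+|g|^2)$, this yields
$$\mathbb ES=0,\qquad\mathbb E|S|^2\le C/n,\qquad\mathbb E|N|\le\Gamma,\qquad\mathbb E|N|^2\le C(\Gamma+1/n).\tag{B.2}$$

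The differential of the correlation at $R$ is $\mathrm d(M)=M^{12}+\frac{|\rho|}2\operatorname{tr}M$. Let $c_k^\alpha$ be the Hermite coefficients of $u^\alpha$, so that $c_1^\alpha=0$. Then
$$\mathbb E\,\mathrm d(N)=\sum_kc_k^1c_k^2\rho^k+\frac{|\rho|}2\Gamma\ \ge\ c_0^1c_0^2+\frac{|\rho|-\rho^2}2\Gamma.$$
To bound the constant term, set $\mu_\alpha=\mathbb E\bar\varphi_n(z^\alpha)=\int(\bar\varphi_n-a_1x)\gamma_{q_\alpha}$. Cauchy–Schwarz gives
$$|\mu_1-\mu_2|\le\Vert\bar\varphi_n-a_1x\Vert_{(q_1)}\,\Vert\gamma_{q_2}/\gamma_{q_1}-1\Vert_{(q_1)}\le C\epsilon\sqrt\Gamma.$$
Since $\mu_1\mu_2\ge-(\mu_1-\mu_2)^2/4$, we obtain $\mathbb E\,\mathrm d(N)\ge(\frac18-C\epsilon)\Gamma$.

On $\{V'\in B\}$ we have $|S+N|\le C\epsilon$ for large $n$. From $|S+N|^2\le|S+N|(|S|+|N|)$ it follows that $|S+N|^2\le|S|^2+C\epsilon|N|$. On this event, Taylor's theorem therefore gives
$$\rho'-\rho\ge\mathrm d(S+N)-C|S|^2-C\epsilon|N|.$$
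On the complement, use $|M|\le\epsilon^{-1}+\epsilon|M|^2$ for $M=S,N$. With (B.2), we conclude that
$$\mathbb E[\rho'-\rho;\,V'\in B]\ge(\tfrac18-C\epsilon)\Gamma-\frac Cn-\frac C\epsilon\,\mathbb P(V'\notin B).$$

Now fix $\epsilon$ small and sum over steps $\ell<\tau\wedge L$. The left side telescopes to at most $2$, and the exit probabilities sum to at most $1$. Thus $(c\Delta_n-C/n)\,\mathbb E[\tau\wedge L]\le C$. Let $L\to\infty$. ∎

### B.1 Proof of Theorem 2.2 (Necessity of Shaping)

*Convergence to the identity.* Take one clipped step from $v_2$. By (2.3), $V'\to v_2$ in probability. Clipping gives $\operatorname{Var}(V'^{11})\le3\,\mathbb EV'^{11}$. If the means were unbounded, Chebyshev's inequality would force $V'^{11}\to\infty$ in probability along a subsequence. So $V'$ is bounded in $L^2$, and $\mathbb EV'\to v_2$.

In terms of the Hermite coefficients $c_k$ of $\bar\varphi_n(\sqrt2\,\cdot)$, this says
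$$\sum_k c_k^2\to2,\qquad\sum_kc_k^2\big(\tfrac12+(-\tfrac12)^k\big)\to0.$$
The bracket is zero for $k=1$ and at least $3/8$ otherwise. After choosing signs, $\Vert\bar\varphi_n-x\Vert_{(2)}\to0$.

*The rate.* By (2.3), $\mathbb E\tau\ge cn$ in Lemma B.1. Thus $\bar\varphi_n=\bar a_nx+w_n$, with $\bar a_n\to1$ and $\Vert w_n\Vert^2_{(1/2)}\le C/n$. Since $w_n^2\le C(n+x^2)$, (B.1) gives $\int\bar\varphi_n^4\gamma_q\le C$ for $q\in[\frac15,\frac13]$. On this interval the clipped one-input chain has increment variance $O(1/n)$ and mean increment
$$d_n(q)=(\bar a_n^2-1)q+O(n^{-1/2}).$$
Its stopped martingale part has variance $O(t)$ after $tn$ steps. Consequently, (2.3) rules out $nd_n\to\pm\infty$ uniformly on a neighbourhood of $\frac14$, even along a subsequence. This forces $\bar a_n=1+O(n^{-1/2})$.

Hence $\bar h_n:=\sqrt n(\bar\varphi_n-x)$ is bounded in $L^2(\gamma_{1/2})$. For $|x|\le\sqrt n/2$ we have $|h_n|\le|\bar h_n|$, and $h_n=\bar h_n$ unless $|\bar h_n|>n$. So $h_n$ is also bounded, and has the same weak limit points.

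*Parity.* Along a subsequence with $h_n\rightharpoonup h$, we have $\sqrt n\,d_n(q)\to2\int xh\gamma_q$ uniformly on $[\frac15,\frac13]$. The same drift argument shows that this limit vanishes at $q=\frac14$.

Apply the whole argument to $\varphi_n(\lambda x)/\lambda$, which also satisfies (2.3), for each $\lambda>0$. The sign choices eventually agree, since each makes $\varphi_n\to x$ locally in measure. Changing the clipping level by a constant factor affects neither boundedness nor weak limits. Thus $h_n$ is bounded in every $L^2(\gamma_q)$, and
$$\int_0^\infty x\,(h(x)-h(-x))\,e^{-x^2/2q}dx=0\quad\text{for all }q>0.$$
By uniqueness of Laplace transforms, $h$ is even. ∎

## C Proof of Proposition 2.4 (One-Layer Expansion)

We prove the estimates along an arbitrary sequence $v_n\to v\in\mathcal P_m$. This gives both local uniformity and continuity of $\mathcal Gf$. Fix $Q$ larger than every eigenvalue of $v$. Note that $\theta_n\to\theta$ locally uniformly.

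Put $f_n(M)=f(D_nMD_n)$. These functions are bounded in $C_b^3$ and converge locally to $f$ with their derivatives. We must expand $\mathbb Ef_n(D_n^{-1}V'D_n^{-1})$ around $f_n(v_n)$.

Fix $\delta\in(0,1)$ with $\Lambda(\mathbb R\times\{\delta\})=0$. Call the entry $z_i^\alpha$ *large* if $y_n(z_i^\alpha)>\delta$. Since then $h_n^2\ge\delta n^2$, (B.1) gives
$$\mathbb E[1+|z_i^\alpha|;\ z_i^\alpha\text{ large}]\le C/(\delta n^2).\tag{C.1}$$

*Small entries.* Let $h_n^\delta=h_n\mathbf 1_{y_n\le\delta}$, which also converges weakly to $h$. Define
$$u^\alpha=\frac{h_n^\delta(z^\alpha)-\theta_n(v_n^{\alpha\alpha})z^\alpha}{\sqrt n\,a_n(v_n^{\alpha\alpha})},$$
$$X=\frac1n\sum_i(z_iu_i^\top+u_iz_i^\top),\qquad S=\widehat V-v_n+X,\qquad N=\frac1n\sum_iu_iu_i^\top.$$
If no entry is large, then $D_n^{-1}V'D_n^{-1}=\widetilde V:=v_n+S+N$.

By (C.1) and $|h_n|\le n$, we have $\mathbb E[z^\alpha u^\alpha]=O(n^{-3/2})$. Gaussian conditioning extends this to $\mathbb E[z^\beta u^\alpha]$. Using (B.1) and $(h_n^\delta)^2\le\delta n^2$, we also have
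$$\mathbb E(1+|z|^2)|u|^2\le C/n,\qquad\mathbb E(1+|z|^4)|u|^4\le C\delta+o(1),$$
with $C$ independent of $\delta$. Moment computations for iid sums now give $\mathbb E|X|+\mathbb E|N|=O(1/n)$ and
$$n\,\mathbb ES\to0,\quad n\operatorname{Cov}S\to\Sigma(v),\quad\mathbb E|S|^4=O(n^{-2}),\quad n\,\mathbb E|N|^2\le C\delta+o(1).$$
Since a large entry occurs with probability $O(1/n)$ and $D_n=I+O(n^{-1/2})$, estimate (2.5) follows.

We next compute $\lim n\,\mathbb EN$. For $\alpha\ne\beta$, the function $h_n^\delta\otimes h_n^\delta$ converges weakly to $h\otimes h$ in $L^2(\gamma_Q\otimes\gamma_Q)$. The density of $(z^\alpha,z^\beta)$ relative to $\gamma_Q\otimes\gamma_Q$ converges boundedly, hence strongly. Thus $n\,\mathbb EN^{\alpha\beta}\to H^{\alpha\beta}(v)$. On the diagonal, convergence of $\mathsf m_n$ gives
$$n\,\mathbb EN^{\alpha\alpha}\to H^{\alpha\alpha}(v)+\eta_{v^{\alpha\alpha}}+\int_0^\delta y\,\Lambda_{v^{\alpha\alpha}}(dy).$$
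Finally,
$$f_n(\widetilde V)=f_n(v_n+S)+N\cdot\nabla f_n(v_n)+O(|S||N|+|N|^2).$$
Expanding the first term to second order, we obtain
$$n\big(\mathbb Ef_n(\widetilde V)-f_n(v_n)\big)=\tfrac12\Sigma(v):\nabla^2f+(\lim n\,\mathbb EN)\cdot\nabla f+O(\sqrt\delta)+o(1).\tag{C.2}$$

*Large entries.* Any two distinct entries have joint density at most $C\gamma_Q\otimes\gamma_Q$. So two or more large entries occur with probability $O(n^{-2})$, which is negligible.

By symmetry among neurons, it remains to integrate $f(V')-f_n(\widetilde V)$ against the measures $n^2\,\mathbb P(\,\cdot\,;z_1^\alpha\text{ large})$, which have bounded mass. Under such a measure, the law of $(z_1^\alpha,y_n(z_1^\alpha))$ converges weakly to $\mathbf 1_{y>\delta}\gamma_{v^{\alpha\alpha}}\Lambda$. Given $z_1^\alpha$, the other entries of $z_1$ are nondegenerate Gaussians, so their activations are tight. Hence the first neuron contributes $y_n(z_1^\alpha)e_\alpha e_\alpha^\top+o(1)$ to $V'$ and $o(1)$ to $\widetilde V$, in measure. The remaining neurons are independent of it and contribute $v+o(1)$ to both. Therefore
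$$n\,\mathbb E[f(V')-f_n(\widetilde V)]\to\sum_\alpha\int_\delta^\infty[f(v+ye_\alpha e_\alpha^\top)-f(v)]\,\Lambda_{v^{\alpha\alpha}}(dy).$$
Add (C.2) and let $\delta\downarrow0$. ∎

## D Proofs for the Classification Results

### D.1 Proof of Theorem 3.2 (Realization)

It suffices to find activations with triple $(h,\eta,\Lambda)$ for which $\kappa_n:=\sqrt n\,\theta_n\to\kappa$ locally uniformly. Indeed, (2.4) then gives $\mathcal A_nf\to\mathcal Lf$, and Lemma A.2 applies. We may take $\eta$ symmetric, since this does not change $\eta_q$.

The required convergence of $(h_n,\mathsf m_n,\kappa_n)$ is metrizable. It amounts to weak convergence of $\gamma_Q\mathsf m_n$ for integer $Q$, convergence of the integrals of $h_n$ over rational intervals, and local uniform convergence of $\kappa_n$. By a diagonal argument, the attainable data $(h,\mathsf m,\kappa)$ form a closed set.

First take $h,k\in C_c^\infty$ with $h$ even, $\eta=0$, and a finite sum $\Lambda=\sum_jw_j\delta_{(x_j,y_j)}$ with distinct $x_j$. Let $\chi_{n,j}$ be smooth with values in $[0,1]$, equal to one on $[x_j,x_j+w_jn^{-2}]$ and zero at distance $n^{-3}$ or more from this interval. Set
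$$\varphi_n(x)=x+\frac{h(x)}{\sqrt n}+\frac{k(x)}n+\sum_j\sqrt{ny_j}\,\chi_{n,j}(x).$$
The $j$-th interval contributes mass $w_j(y_j\wedge1)+o(1)$ to $\mathsf m_n$, concentrating at $(x_j,y_j)$. The transition regions contribute $O(1/n)$. So the triple is $(h,0,\Lambda)$. Since $h$ is even and $|h_n|\le n$,
$$\kappa_n(q)=\frac1q\int xk\gamma_q\,dx+O(n^{-1/2}).$$

These data are dense, for the following reasons.

- The choice $k=x^{2j+1}$ gives $\kappa=(2j+1)!!\,q^j$. Cutoffs and the Weierstrass theorem then give every continuous $\kappa$.
- Finite sums of atoms approximate every $\Lambda$.
- For even $\psi\in C_c^\infty$, the even functions $h+\sqrt2\,\psi\cos(jx)$ converge weakly to $h$, and their squares converge weakly to $h^2+\psi^2$. This gives $\eta=\psi^2dx$.
- Truncation and smoothing give every even $h$ and every symmetric $\eta$.

If $\Lambda=0$, no spikes are needed, and a sufficiently slow diagonal sequence also makes all derivatives of $\varphi_n-x$ tend to zero. ∎

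### D.2 Proof of Theorem 3.3, Part 1 (Jumps and Correlations)

By Theorem 2.2, the measures $\gamma_q\mathsf m_n$ have bounded mass. The bound at $2q$ makes them tight in $x$.

For tightness in $y$, let $\pi=\int\mathbf 1_{\varphi_n^2>Mn}\gamma_q$ with $M>3q$. Start the one-input chain at $2q$, and let $\tau$ be its exit time from $(q,3q)$. For $q'$ in this interval, $\gamma_{q'}\ge\gamma_q/2$. So each step before $\tau$ lands above $M$ with probability at least $1-(1-\pi/2)^n\ge c(n\pi\wedge1)$. Since $\mathbb E[\tau\wedge n]\ge cn$,
$$\mathbb P(\tau\le n,\ V_\tau>M)\ge c'(n^2\pi\wedge n).$$
Tightness of the stopped processes gives $\lim_{M\to\infty}\limsup_nn^2\pi=0$. The mass that $\gamma_q\mathsf m_n$ gives to $\{y>4M\}$ is at most $n^2\pi+o(1)$, which proves tightness.

Pass to a subsequence along which $h_n\rightharpoonup h$ and $\gamma_q\mathsf m_n\to\gamma_q\mathsf m$ for all $q$. The function $h$ is even. For $0\le\psi\in C_c$ and $\delta>0$, weak lower semicontinuity gives
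$$\int\psi h^2dx\le\liminf_n\int\psi\,(h_n^\delta)^2dx\le\int\psi\,\mathbf 1_{y\le\delta}\,d\mathsf m.$$
Hence the part of $\mathsf m$ at $y=0$ dominates $h^2dx$, and $\mathsf m$ defines a triple. We keep this subsequence in D.3 and D.4.

If $f$ is a function of $\rho$ near $v$, then $f(D_nv'D_n)=f(v')$ for $v'$ near $v$ and large $n$. By (2.4) and Lemma A.3, $\mathcal Af(v)=\mathcal Gf(v)$. Functions vanishing near $v$ identify the jump kernel. ∎

### D.3 Proof of Theorem 3.3, Part 2 (Maximal Volatility)

The difficulty is that $D_n$ can create an unbounded drift. We express that drift through a backward martingale, whose variance we can control.

Here and in D.4, the *iterated limit* means $n\to\infty$ followed by $t\downarrow0$. By part 1, the jumps of $\mathcal A$ have finite variation and its drift is locally bounded. Both contribute $O_{\mathbb P}(t)$ by time $t$. Thus, whenever $V_0\to v$,
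$$t^{-1/2}(V_{\lfloor tn\rfloor}-V_0)\Rightarrow\mathcal N(0,A(v))\quad\text{in the iterated limit}.\tag{D.1}$$

*A stationary chain.* Take one input, and put
$$X_\ell=\log V_\ell,\qquad Y_\ell=\log\widehat V_\ell=X_\ell+\xi_\ell,$$
where $\widehat V_\ell$ belongs to the step from $V_\ell$. The $\xi_\ell$ are iid copies of $\log(\chi^2_n/n)$. Fix a compact interval $I$, and reset $X_{\ell+1}$ to its centre whenever it falls outside $I$.

Given $Y_\ell$, the pre-activation vector is uniform on a sphere, whatever $X_\ell$ is. Hence $X_0,Y_0,X_1,Y_1,\dots$ is a Markov chain. Since $\xi_\ell$ has a density, $X$ is a Feller chain on $I$ and has an invariant law $\pi_n$. Start it from $\pi_n$.

For some $t_0>0$, a reset is followed by $\lfloor t_0n\rfloor$ steps without reset with probability at least $\frac12$. The events that this happens after a reset at step $\ell$, for $1\le\ell\le\lfloor t_0n\rfloor$, are disjoint. So the stationary reset probability is $O(1/n)$ per step. Together with (2.5) and the boundedness of $I$, this gives
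$$X_1-X_0=b_n(X_0)+\xi_0+e,\qquad\mathbb E|e|\le C/n,\tag{D.2}$$
where $b_n(x)=2\log a_n(e^x)$. Multiply $b_n$ by a fixed smooth cutoff equal to one on $I$. Since $h$ is even, $\Vert b_n\Vert_\infty=o(n^{-1/2})$. Differentiating $\gamma_q$ and using (B.1) shows that $b_n'$ and $b_n''$ are $O(n^{-1/2})$.

**Lemma D.1 (Approximate Time Reversal).** $\ \mathbb E\,\big|2b_n(Y_0)+\mathbb E[\xi_0\mid Y_0]\big|\le C/n$.

*Proof.* Rescale by $\varepsilon=\sqrt{2/n}$, setting $U=X_0/\varepsilon$ and $\omega(u)=b_n(\varepsilon u)/\varepsilon$. For large $n$, $|\omega|\le1$ and $|\omega'|+|\omega''|\le C\varepsilon$. The density $p_n$ of $\xi_0/\varepsilon$ is proportional to $\exp(-\varepsilon^{-2}(e^{\varepsilon u}-1-\varepsilon u))$, so Taylor expansion gives
$$\int(1+|u|)\,|p_n-\gamma_1|\,du\le C\varepsilon.\tag{D.3}$$
For a standard Gaussian $g$, define $T_s\psi(u)=\mathbb E\psi(u+s\omega(u)+\sqrt s\,g)$. Iterating (D.2) $k$ times and using (D.3) and stationarity, we get
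$$|\mathbb E[T_k\Phi(U)-\Phi(U)]|\le C_k\varepsilon\Vert\Phi'\Vert_\infty.\tag{D.4}$$

Consider the bounded functional $\mathcal J\psi=\mathbb E[\omega(U)\psi(U)+\frac12\psi'(U)]$ on $C_b^2(\mathbb R)$, normed by $\Vert\psi\Vert=\max_{j\le2}\Vert\psi^{(j)}\Vert_\infty$. Let $\Vert\psi\Vert\le1$. For $s\le k+1$ and $j\le2$,
$$(T_s\psi)^{(j)}=T_s(\psi^{(j)})+O_k(\varepsilon),\qquad T_s(\omega\psi)=\omega T_s\psi+O_k(\varepsilon).$$
Taking $\Phi=\omega\psi+\frac12\psi'$ in (D.4) therefore gives $\mathcal J\psi=\mathcal JT_k\psi+O_k(\varepsilon)$.

Next take $\Phi$ to be a primitive of $\psi$, so that $\partial_sT_s\Phi=\omega T_s\psi+\frac12T_s\psi'$. Using (D.4) at $k$ and $k+1$ gives $\int_k^{k+1}\mathcal JT_s\psi\,ds=O_k(\varepsilon)$. Subtracting,
$$\mathcal J\psi=\int_k^{k+1}\mathcal J(T_k\psi-T_s\psi)\,ds+O_k(\varepsilon).$$
For $s\in[k,k+1]$, the total variation distance between $\mathcal N(k\omega,k)$ and $\mathcal N(s\omega,s)$ is $O(k^{-1/2})$. For a fixed large $k$ and all large $n$, it follows that $\Vert T_k\psi-T_s\psi\Vert\le\frac12$. Thus $\Vert\mathcal J\Vert\le\frac12\Vert\mathcal J\Vert+C\varepsilon$, so $\Vert\mathcal J\Vert=O(\varepsilon)$.

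Finally, let $\phi$ be measurable with $|\phi|\le1$, and put $\psi(u)=\mathbb E\phi(u+g)$. Then $\Vert\psi\Vert\le C$ and $\psi'(u)=\mathbb E[g\phi(u+g)]$. By (D.3),
$$\varepsilon^{-1}\mathbb E\big[\phi(Y_0/\varepsilon)(2b_n(Y_0)+\xi_0)\big]=2\mathcal J\psi+O(\varepsilon)=O(\varepsilon).$$
Take the supremum over $\phi$. ∎

*Forward and backward sums.* Let $\xi^*_\ell=\xi_\ell-\mathbb E[\xi_\ell\mid Y_\ell]$. These variables are orthogonal, because the future is independent of $\xi_\ell$ given $Y_\ell$. Define
$$M=t^{-1/2}\sum_{\ell<\lfloor tn\rfloor}\xi_\ell,\qquad M^*=t^{-1/2}\sum_{\ell<\lfloor tn\rfloor}\xi^*_\ell.$$
Since $\operatorname{Var}\xi_0\sim2/n$ and $\mathbb E\xi_0=O(1/n)$, both have second moment at most $2+o(1)$ in the iterated limit. We have $\mathbb E|b_n(X_0)-b_n(Y_0)|\le C/n$, so (D.2) and Lemma D.1 give
$$\mathbb E\Big|\frac{X_{\lfloor tn\rfloor}-X_0}{\sqrt t}-\frac{M+M^*}2\Big|\le C\sqrt t.\tag{D.5}$$

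Take a subsequence with $\pi_n\Rightarrow\pi$. A reset occurs by step $tn$ with probability $O(t)$. By (D.1), $(M+M^*)/2$ therefore converges in law to the mixture $\int\mathcal N(0,\sigma(e^x)^2)\pi(dx)$. Fatou's lemma and the parallelogram identity yield
$$\int\sigma(e^x)^2\,\pi(dx)+\limsup_{t\downarrow0}\limsup_n\mathbb E\Big(\frac{M-M^*}2\Big)^2\le2.\tag{D.6}$$
Shrinking $I$ to a point proves $\sigma\le\sqrt2$. ∎

### D.4 Proof of Theorem 3.3, Part 3 (The Equality Case)

Suppose $\sigma\equiv\sqrt2$. By (D.5) and (D.6), the one-input chain started from $\pi_n$, with or without resets, satisfies
$$t^{-1/2}(X_{\lfloor tn\rfloor}-X_0)-M\to0\quad\text{in probability, in the iterated limit}.\tag{D.7}$$

Fix $v\in\mathcal P_m$ and a small $\delta>0$. Start the $m$-input chain with correlation matrix $\rho(v)$, and draw each $\log V_0^{\alpha\alpha}$ from the law $\pi_n$ for the interval of radius $\delta$ around $\log v^{\alpha\alpha}$. Along a subsequence, the initial laws converge to some $\Pi$. Let $\tau$ be the exit time from a ball of radius $C\delta$ around $v$, chosen so that all initial states lie within half that radius. Put
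$$Z=t^{-1/2}\sum_{\ell<\lfloor tn\rfloor\wedge\tau}(\widehat V_\ell-V_\ell).$$
This martingale sum has bounded fourth moment. Its covariance is $\Sigma(v)+O(\delta)+o(1)$ in the iterated limit.

The functions $\log v^{\alpha\alpha}$ and $\rho^{\alpha\beta}$, $\alpha<\beta$, form a coordinate system on $\mathcal P_m$. For each such function $F$,
$$F(V_{\lfloor tn\rfloor})-F(V_0)=\sum_{\ell<\lfloor tn\rfloor\wedge\tau}(\widehat V_\ell-V_\ell)\cdot\nabla F(V_\ell)+o_{\mathbb P}(\sqrt t).$$
For the logarithms this follows from (D.7). For the correlations it follows from (2.5) and $F(D_nvD_n)=F(v)$. In both cases the second-order Taylor errors sum to $O_{\mathbb P}(t)$.

By the martingale isometry, replacing $\nabla F(V_\ell)$ by $\nabla F(V_0)$ costs $o_{\mathbb P}(\sqrt t)$. Hence $t^{-1/2}(V_{\lfloor tn\rfloor}-V_0)-Z\to0$ in probability. By (D.1) and uniform integrability,
$$\int A\,d\Pi=\Sigma(v)+O(\delta).$$
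Letting $\delta\downarrow0$ gives $A(v)=\Sigma(v)$.

Now $\mathcal A-\mathcal G$ is a continuous vector field that annihilates every correlation. It therefore has entries $(k_\alpha(v)+k_\beta(v))v^{\alpha\beta}$ for some continuous functions $k_\alpha$. Write $\kappa$ for this function when $m=1$. Both $\mathcal G$ and, by Lemma A.3, $\mathcal A$ act on functions of $v^{\alpha\alpha}$ through their one-input generators. So $k_\alpha(v)=\kappa(v^{\alpha\alpha})$, and $\mathcal A=\mathcal L$. ∎

### D.5 Proof of Proposition 3.4 (Lower Volatility)

Fix $K>0$. Consider $\mathcal L$ with $h=\eta=\Lambda=0$ and $2\kappa(e^x)=-jK\cos(jx)$. The correlation matrix is that of a linear network, and it stays positive definite. The variables $X^\alpha=\log V^{\alpha\alpha}$ satisfy
$$dX^\alpha=-(1+jK\cos jX^\alpha)\,dt+\sqrt2\,dB^\alpha,\qquad d\langle B^\alpha,B^\beta\rangle=(\rho^{\alpha\beta})^2dt.$$
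Let $I_K$ be the mean of $e^{K\sin y}$ over a period, and put $w(y)=e^{K\sin y}/I_K$. Define
$$Y^\alpha=\int_0^{X^\alpha}w(jx)\,dx=X^\alpha+O(1/j).$$
Itô's formula gives $dY^\alpha=w(jX^\alpha)(-dt+\sqrt2\,dB^\alpha)$. So the coefficients of $(Y,\rho)$ are bounded smooth functions of $(jX,\rho)$, periodic in the first argument. In particular, these processes are tight as $j\to\infty$.

On the $m$-torus, the operator
$$L_\rho=\sum_{\alpha,\beta}(\rho^{\alpha\beta})^2\partial_\alpha\partial_\beta-K\sum_\alpha\cos(y^\alpha)\,\partial_\alpha$$
is elliptic by the Schur product theorem. It has a unique invariant law $\pi_\rho$. For smooth $G(y,\rho)$, the equation $L_\rho\chi=G-\pi_\rho G$ has a solution that is smooth in $(y,\rho)$. Apply Itô's formula to $j^{-2}\chi(jX,\rho)$. Until $\rho$ leaves a compact set of positive definite matrices, we obtain
$$\int_0^t\big(G(jX_s,\rho_s)-\pi_{\rho_s}G\big)\,ds=O_{\mathbb P}(1/j).$$
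Every limit point therefore solves the martingale problem with the averaged coefficients. These are smooth and the diffusion matrix is positive definite, so the limit is unique.

Each marginal of $\pi_\rho$ has density proportional to $e^{-K\sin y}$. Hence $\pi_\rho w=\pi_\rho w^2=I_K^{-2}$. In the limit, $V^{\alpha\alpha}=e^{Y^\alpha}$ is a driftless geometric Brownian motion of volatility $\sqrt2/I_K$. This takes every value in $(0,\sqrt2)$ as $K$ varies.

Theorem 3.2 realizes the process for each fixed $j$. None of these processes explodes, and both convergences hold along all convergent sequences of initial states. They are therefore uniform on compact sets of initial states in the Prokhorov metric. Letting $j=j(n)\to\infty$ sufficiently slowly proves the proposition for all $m$ at once. ∎

## E Proof of Theorem 3.5 (Critical Exponent $1/4$)

Write $\varphi_3=\varphi'''(0)$. Taylor's theorem gives $c=1-\varphi_3s^{-2}+O(s^{-3})$ and
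$$\varphi_n(x)=x+\frac{\varphi_3}{6s^2}(x^3-3x)+O\big(s^{-3}(1+|x|)^C\big).\tag{E.1}$$

*Norms.* For $q\in[\frac12,2]$, the one-input chain has mean increment $\varphi_3q(q-1)s^{-2}+O(s^{-3})$. Its centred increments have fourth moment $O(n^{-2})$. So its martingale part, stopped on leaving this interval, is tight with continuous limit points.

On $[1+\epsilon/2,1+\epsilon]$, the drift per unit of rescaled time is at most $-c_\epsilon ns^{-2}$, which tends to $-\infty$. Crossing this interval upwards in time $u$ requires a martingale increment of at least $\epsilon/2-o_{\mathbb P}(1)+c_\epsilon ns^{-2}u$. Equicontinuity excludes small $u$, and boundedness in probability excludes the rest. The same argument applies below $1$. Hence the norms converge to $1$ uniformly on bounded time intervals.

*The case $p\ge\frac14$.* By (E.1), the activations have triple $(h,0,0)$, with $h=\frac{\varphi_3}{6a^2}(x^3-3x)$ if $p=\frac14$ and $h=0$ otherwise. At unit norms, Hermite orthogonality gives $H^{11}=H^{22}=\lambda$ and $H^{12}=\lambda\rho^3$. Thus, at unit norms,
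$$\mathcal G(F\circ\rho)=\tfrac12(1-\rho^2)^2F''+\big[\lambda(\rho^3-\rho)-\tfrac12\rho(1-\rho^2)\big]F'.$$
The factor $D_n$ does not affect $\rho$. By (2.4), the correlation process is tight up to exit from compact subsets of $(-1,1)$, and every limit point solves the martingale problem for (3.2). The coefficients of (3.2) are Lipschitz on $[-1,1]$ and vanish at $\pm1$. Its solution is therefore unique and never reaches the endpoints, which proves part 1.

*The case $p<\frac14$.* By (E.1), Lemma B.1 applies with $\Delta_n\ge c's^{-4}\gg1/n$. The chain leaves a fixed ball around $v_1$ after $O(n^{4p})=o(n)$ steps on average. Since the norms stay near $1$, the correlation moves a fixed distance in vanishing rescaled time. This is incompatible with convergence in the Skorohod topology. ∎
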